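# Complete Shortest Path Networks for Series-Parallel and Outerplanar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortest path message passing lets a node aggregate separately from the nodes at each distance. It is known to be stronger than ordinary message passing and to fail on some small graphs. We ask on which graphs it loses no information at all, and how many layers this takes. Once every edge is represented by two nodes, one per direction, the simplest shortest path network distinguishes every graph of treewidth two from every other graph, and computes its node orbits. A hop radius proportional to the longest induced cycle in the two graphs suffices. The result is sharp: one node per edge is not enough, and at treewidth three no number of nodes per edge is enough. On outerplanar graphs, the input need not be changed. There we prove that $\Theta(\Delta\log(n/\Delta))$ layers are necessary and sufficient to distinguish all graphs with at most $n$ nodes and maximum degree $\Delta$. For bounded degree this is logarithmic, whereas ordinary message passing needs linear depth on paths and is incomplete on outerplanar graphs at every depth.

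## 1 Introduction

Many inputs in graph machine learning are sparse and close to trees. For example, most pharmaceutical molecules are outerplanar [7], and so have treewidth at most two. Message passing neural networks (MPNNs) distinguish all trees, but they are bounded by the 1-WL test [2, 3] and fail on very simple ring systems: they confuse two fused hexagons with two pentagons joined by an edge. They also move information by only one edge per layer.

Abboud, Dimitrov and Ceylan [1] introduced *shortest path message passing neural networks (SP-MPNNs)*, a framework that addresses both weaknesses and contains Graphormer [4]. They showed that SP-MPNNs are at least as strong as 1-WL and the shortest path kernel. Later work identified particular properties that these models can or cannot detect [5, 6]. Such results leave two questions open. On which graphs can the models express *every* property? And how much depth does direct communication with distant nodes save? Our results are as follows.

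- With two additional nodes per edge, SP-MPNNs identify every graph of treewidth at most two among all graphs, and determine its node orbits (Theorem 1). They keep $O(n)$ states, whereas the higher-order test known to achieve this keeps $n^2$.
- Both the number of additional nodes and the treewidth bound are optimal (Theorem 2).
- With no change to the input, SP-MPNNs distinguish all outerplanar graphs from one another. We determine the required depth up to a constant factor, in terms of size and maximum degree (Theorem 3).

The positive results hold for the basic model of [1], and the negative results hold for the whole framework. Complete proofs are given in the appendix.

## 2 Shortest Path Message Passing Neural Networks

Input graphs are finite, simple, undirected and connected. Nodes carry features, which isomorphisms must preserve. We write $\rho(u,v)$ for the distance between $u$ and $v$, and $\mathcal N_i(u)=\{v:\rho(u,v)=i\}$.

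A layer of an SP-MPNN of *radius* $k$ computes the new state of $u$ from its old state and from the multisets of states in $\mathcal N_1(u),\dots,\mathcal N_k(u)$. A *global readout* also supplies the multiset of all states. The output is a function of the multiset of final states. The basic instance is the *shortest path network (SPN)* [1]:

$$\mathbf h_u^{(t+1)}=\mathsf{MLP}\Big((1+\epsilon)\mathbf h_u^{(t)}+\sum_{i=1}^k\alpha_i\sum_{v\in\mathcal N_i(u)}\mathbf h_v^{(t)}\Big),\qquad \alpha_i\ge0,\quad \sum_i\alpha_i=1.$$

The corresponding color refinement starts from the feature $\chi_0(u)$ of each node and sets

$$\chi_{t+1}(u)=\Big(\chi_t(u),\ \{\!\!\{(\rho(u,v),\chi_t(v)) : 1\le\rho(u,v)\le k\}\!\!\}\Big).$$

For unbounded $k$, this is the SPD-WL test of [5]. The *histogram* of a coloring is its multiset of values on a graph. The next statement follows the standard argument of [2, 3].

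**Proposition 1.** *If $\chi_T$ has the same histogram on two graphs, then no SP-MPNN with radius $k$ and $T$ layers distinguishes them, even with global readout. Conversely, on any finite set of graphs, every real function of the histogram of $\chi_T$ is computed exactly by an SPN with radius $k$ and $T$ layers, followed by sum pooling and an MLP.*

## 3 Shortest Path Networks with Arc Nodes

Molecular networks often keep a state for each direction of each bond [17]. We use the same device. The graph $G^\circ$ is obtained from $G$ by replacing every edge $uv$ with the path

$$u,\ (u,v),\ (v,u),\ v.$$

The new *arc nodes* receive features that no original node has. If $G$ has edge features, they can be stored on the arc nodes. We then run an ordinary SP-MPNN on $G^\circ$. No cycles, embeddings or decompositions are computed.

## 4 Properties of Shortest Path Networks on Sparse Graphs

### 4.1 Expressive Power: Graphs of Treewidth Two

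The graphs of treewidth at most two, also called series-parallel graphs, are those with no $K_4$ minor.

**Theorem 1.** *Let $G$ have treewidth at most two, and let $H$ be any graph. Suppose that neither has an induced cycle longer than $\ell$, where $\ell\ge3$. Run the refinement on $G^\circ$ and $H^\circ$ with radius $k\ge3\ell$ for $T\ge|V(G^\circ)|+|V(H^\circ)|$ rounds. Then $u\in V(G)$ and $v\in V(H)$ receive the same color if and only if some isomorphism from $G$ to $H$ maps $u$ to $v$.*

With unbounded radius there is no condition on cycles, so $G$ is distinguished from every non-isomorphic graph. Taking $H=G$ shows that the colors are exactly the node orbits.

The proof shows that the colors keep track of series and parallel reductions. The difficulty is to recognize that two subgraphs are attached to the same two nodes, and in which relative orientation. This is a property of a pair of nodes, and the network has no states for pairs. However, a node lying slightly off the middle of a path between two attachment nodes can stand in for the ordered pair. Counting colors in a ball around it, and applying inclusion–exclusion, reveals what is attached in parallel. Arc nodes ensure that such a node exists.

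**Theorem 2.** *Let $G^{(s)}$ be obtained from $G$ by placing $s$ nodes with a common new feature on every edge.*

1. *There are non-isomorphic graphs $G,H$ of treewidth two such that no SP-MPNN distinguishes $G^{(s)}$ from $H^{(s)}$ for $s\in\{0,1\}$.*
2. *There are non-isomorphic planar graphs $G,H$ of treewidth three such that no SP-MPNN distinguishes $G^{(s)}$ from $H^{(s)}$ for any $s\ge0$.*

### 4.2 Information Propagation: Optimal Depth on Outerplanar Graphs

A graph is outerplanar if it has no $K_4$ minor and no $K_{2,3}$ minor. Let $\mathcal O(n,\Delta)$ be the class of outerplanar graphs with at most $n$ nodes and maximum degree at most $\Delta$. In this subsection, the network runs on the input graph itself.

**Theorem 3.** *There are constants $c_1,c_2>0$ such that the following hold for all $\Delta\ge3$ and $n\ge4\Delta$.*

1. *If $k\ge n-1$ and $T\ge c_1\Delta\log(n/\Delta)$, then non-isomorphic graphs in $\mathcal O(n,\Delta)$ have no $\chi_T$-color in common.*
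2. *Some two non-isomorphic graphs in $\mathcal O(n,\Delta)$ are not distinguished by any SP-MPNN with fewer than $c_2\Delta\log(n/\Delta)$ layers, whatever its radius, even with global readout.*

For bounded degree, the color of any single node thus describes the whole graph after $O(\log n)$ rounds. An MPNN needs $\Omega(n)$ layers just to locate a marked node near the middle of a path. The factor $\Delta$ reflects a limitation of shortest paths: a node adjacent to a long path reduces all distances on that path to at most two, and information must then travel along the path one edge at a time.

For the upper bound, we first show that the minimizers of $\sum_w2^{\rho(v,w)}$ lead to a canonical central node, edge or cycle in constantly many rounds. The breadth-first layers around this center split into paths of length $O(\Delta)$, in a sense made precise in Appendix D. We then show that $O(\Delta)$ rounds double the size of the subgraphs whose isomorphism types are known.

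Proposition 1 turns Theorems 1 and 3 into universality statements.

**Corollary.** *Fix a finite set of features. Every isomorphism-invariant real function on the graphs of treewidth at most two with at most $n$ nodes is computed exactly by an SPN on $G^\circ$ with $10n$ layers. For $\Delta\geq 3$ and $n\ge4\Delta$, every such function on $\mathcal O(n,\Delta)$ is computed exactly by an SPN on $G$ with $O(\Delta\log(n/\Delta))$ layers.*

Here the network may depend on $n$. We make no claim about its width or about training.

### 4.3 Time and Space Complexity

A graph of treewidth at most two has fewer than $2n$ edges, so $G^\circ$ has fewer than $5n$ nodes. Each layer therefore keeps $O(n)$ states and sends $O(n^2)$ messages. When the degree and the length of induced cycles are bounded, Theorem 1 allows a constant radius, and each layer sends $O(n)$ messages. In comparison, a round of folklore 2-WL keeps $n^2$ states and sends $n^3$ messages.

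## 5 Related Work

Feng et al. [6] studied the power of multi-hop aggregation and bounded it by folklore 2-WL. Zhang et al. [5] proved that SPD-WL detects cut edges and determines the tree of 2-edge-connected components, but cannot detect cut vertices in general. The second example in Theorem 2 adapts their construction, which joins a hub to one or two cycles.

The closest completeness results concern outerplanar graphs. Bause et al. [7] make MPNNs complete on this class by a transformation that encodes the Hamiltonian cycle of each block. Coste, Csikós and Viennot [8] prove that 1-WL distinguishes connected outerplanar graphs once a root is marked. They also show that a root is necessary, and that it does not suffice at treewidth two. Theorem 3 requires neither a transformation nor a root, and gives the optimal depth. Theorem 1 covers the class on which rooted 1-WL fails.

Larger classes can be handled with heavier tools. PlanE [9] is complete on planar graphs and works on precomputed decompositions. Folklore 2-WL identifies all graphs of treewidth two [10] and, by a recent preprint, all planar graphs [11]. Logarithmic round bounds are known for higher-dimensional WL on graphs of bounded treewidth [12] and on planar graphs [13]. These WL results rely on states for tuples of nodes.

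Our proofs use three classical ideas: series-parallel reduction [14], layering partitions [15], and contraction of long paths in a tree [16]. Removing a whole color class of nodes of degree at most two is also a step in [8].

## 6 Summary and Outlook

Shortest path networks with arc nodes are complete up to treewidth two, and not at treewidth three. Without arc nodes they are complete on outerplanar graphs, at optimal depth $\Theta(\Delta\log(n/\Delta))$. Our depth bound for treewidth two is only linear, and we do not know whether it becomes logarithmic for bounded degree. We also leave open whether arc nodes give completeness on planar graphs of maximum degree three.

## Appendix

Throughout, "$X$ determines $Y$" means that $Y$ is a function of $X$, with the same function for all graphs under consideration. A node *knows* what its color determines.

## A Proof of Proposition 1

If the histograms of $\chi_T$ agree, so do those of all earlier rounds. By induction, the state after $t\le T$ layers is the same function of $\chi_t$ in both graphs. Hence the outputs agree.

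For the converse, let all the graphs have at most $n$ nodes. Put $Z=\sum_{i=1}^k(n+1)^i$, $\alpha_i=(n+1)^i/Z$ and $1+\epsilon=1/Z$, and encode the features as one-hot vectors. Suppose that the states are one-hot encodings of $\chi_t$. After multiplication by $Z$, the digits of the MLP input in base $n+1$ give the node's own color and the number of nodes of each color at each distance. The input therefore determines $\chi_{t+1}$. An MLP can take prescribed values on finitely many inputs, so it can output a one-hot encoding of $\chi_{t+1}$. Sum pooling gives the final histogram, and the last MLP maps it to the required value. ∎

## B Proof of Theorem 1

Isomorphisms preserve colors. We must show the converse: *if $\chi_T(u)=\chi_T(v)$, then some isomorphism from $G$ to $H$ maps $u$ to $v$.*

Let $\Gamma$ be the disjoint union of $G^\circ$ and $H^\circ$, and let $\chi=\chi_T$. By the choice of $T$, this coloring is stable: the color of a node determines how many nodes of each color lie at each distance up to $k$. Since $\chi(u)=\chi(v)$ and $H$ is connected, every color occurs in $G^\circ$. All isomorphisms in this section preserve $\chi$. We use two facts about $\Gamma$: distinct original nodes are at distance at least 3, and every arc node has exactly one original neighbor.

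Let $R$ be a set of original nodes that is a union of color classes. A *piece* is a component $B$ of $\Gamma-R$, and its *terminals* are its neighbors in $R$. Its *closure* $\bar B$ consists of $B$, its terminals, and all edges with an end in $B$. We call $R$ *admissible* if:

- every piece has at most two terminals; and
- whenever nodes $x\in B$ and $x'\in B'$ have the same color, some isomorphism $\bar B\to\bar B'$ maps $x$ to $x'$.

The set of all original nodes is admissible, by stability. We show that every nonempty admissible set has a smaller admissible subset. Then the empty set is admissible. Its pieces are $G^\circ$ and $H^\circ$, which proves the theorem.

Fix an admissible $R$. An *oriented piece* is a piece with an ordering of its terminals. Its *type* is the isomorphism type of its closure with this ordering.

**Lemma 1.** *For $a\in R$, the color $\chi(a)$ determines the number of oriented pieces of each type with first terminal $a$.*

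*Proof.* Given a type $\tau$, let $c$ be the color of a neighbor of its first terminal. Every neighbor of $a$ with color $c$ has $a$ as its only original neighbor. By admissibility, it lies in a piece that has type $\tau$ when $a$ is taken first. All such pieces contain the same positive number of these neighbors, so division gives the count. ∎

Reversing types gives the same statement for second terminals.

The *length* $L$ of a piece with terminals $a,b$ is their distance in its closure. Since $L\ge3$, a shortest path in the closure has an inner node at distance $p$ from $a$ and $p+\varepsilon$ from $b$, where $2p+\varepsilon=L$ and $\varepsilon\in\{1,2\}$. We call this node a *probe near $a$*.

**Lemma 2.** *Let $\sigma,\tau$ be types with two terminals. The number of oriented pieces $(B',a,b)$ of type $\tau$ is the same for all oriented pieces $(B,a,b)$ of type $\sigma$.*

*Proof.* It suffices to count the pieces $B'\ne B$, and we may assume that their number is positive for some $B$. The lengths $L,L'$ of the two types are then at most $3(\ell-1)$. To see this, view shortest paths through $B$ and $B'$ in the original graph. If $ab$ is not an edge, they form an induced cycle together. Otherwise, each is that edge or forms an induced cycle with it.

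Let $x\in B$ be a probe near $a$, with distances $p,p+\varepsilon$. Choose it in corresponding positions for all oriented pieces of type $\sigma$. In a piece of type $\tau$, choose a probe near the *second* terminal, with distances $q,q+\eta$, and let $c$ be its color.

By admissibility, every node $y$ of color $c$ lies in a piece $B'$ whose terminals are at distances $q$ and $q+\eta$ from $y$ in the closure. Call them $b'$ and $a'$, respectively. Then $(B',a',b')$ has type $\tau$, and we assign $y$ to it. Every oriented piece of type $\tau$ is assigned the same positive number of nodes. If $B'\ne B$, then

$$\rho(x,y)=p+q+\min\{\rho(a,b'),\ \eta+\rho(a,a'),\ \varepsilon+\rho(b,b'),\ \varepsilon+\eta+\rho(b,a')\}.$$

Put $r=p+q+\max(\varepsilon,\eta)$, so that $r\le(L+L'+1)/2\le k$. Since $\max(\varepsilon,\eta)$ is smaller than both $3$ and $\varepsilon+\eta$,

$$\rho(x,y)\le r\iff b'=a\ \text{ or }\ a'=a\ \text{ or }\ b'=b.\tag{1}$$

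For $y\in B$, a path from $x$ to $y$ that is not contained in $\bar B$ has length at least $p+3+q>r$. Thus $\sigma$ determines the number of nodes of color $c$ in $B$ within distance $r$ of $x$. By stability, it also determines their number in all of $\Gamma$.

It follows that $\sigma$ determines how many oriented pieces of type $\tau$ with $B'\ne B$ satisfy at least one condition in (1). By Lemma 1, it determines how many satisfy each single condition. The first condition excludes the other two. Inclusion–exclusion now gives the number satisfying both $a'=a$ and $b'=b$. ∎

For distinct $a,b\in R$, the *bundle* $(a,b)$ consists of all pieces with these terminals. Its type is the multiset of their oriented types, and its length is the least length of its pieces. The *torso* is the simple graph on $R$ whose edges are the nonempty bundles. The *star* of $a\in R$ is the union of $a$ and the closures of all pieces with terminal $a$.

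By Lemma 2, the type of a piece determines the type of its bundle. By Lemma 1 and division, $\chi(a)$ therefore determines the multiset of types of the nonempty bundles at $a$. Distinct bundles at $a$ have distinct other ends, so we obtain:

> $(*)$ Nodes $a,a'\in R$ of the same color have isomorphic stars, with $a\mapsto a'$. Any isomorphism between the closures of two pieces, or of two bundles, that maps $a$ to $a'$ extends to these stars.

**The reduction step.** Suppose that $R\ne\emptyset$. The part of the torso in $G^\circ$ is a nonempty minor of $G^\circ$. It has treewidth at most two, so it has a node of degree at most two. Let $X$ be the color class of this node in $\Gamma$. All nodes of $X$ have the same torso degree, and the same number $d\le2$ of torso neighbors in $X$. We claim that $R'=R\setminus X$ is admissible.

Pieces with no terminal in $X$ are unchanged. There is one new piece for each component of the torso restricted to $X$. Its closure is the union of the corresponding stars, and it has at most two terminals. The color of a node determines whether it lies in a new piece.

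Let $x,x'$ be nodes of the same color in new pieces. By admissibility of $R$ and $(*)$, there is an isomorphism $\varphi$ between the stars of some $a,a'\in X$, with $a\mapsto a'$ and $x\mapsto x'$. We extend it to the new closures.

*Case $d=0$.* The stars are the new closures.

*Case $d=1$.* Let $\tilde a$ be the torso neighbor of $a$ in $X$. By $(*)$, the restriction of $\varphi$ to the bundle $(a,\tilde a)$ extends to the star of $\tilde a$. This finishes the case of torso degree one. Otherwise, $a$ and $\tilde a$ have further neighbors $b,\tilde b\in R'$, with images $b',\tilde b'$. The two star isomorphisms combine provided that $b=\tilde b$ holds exactly when $b'=\tilde b'$.

By symmetry, suppose that $b=\tilde b$. The bundles from $X$ to $R'$ all have the same type, and hence the same length $\lambda$. Take a probe $y$, with distances $p,p+\varepsilon$, in a shortest piece of the bundle $(a,\tilde a)$. Shortest paths through the three bundles on $a,\tilde a,b$ form an induced cycle of the original graph. Hence $r=p+\varepsilon+\lambda\le3\ell\le k$.

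Both $b$ and $\tilde b$ are within distance $r$ of $y$, while every other node of $R'$ is at distance at least $p+\lambda+3>r$. Likewise, the nodes of $R'$ within distance $r$ of $\varphi(y)$ are exactly $b'$ and $\tilde b'$. Stability gives $b'=\tilde b'$.

*Case $d=2$.* The torso components of $a$ and $a'$ are cycles, and the new pieces are whole components of $\Gamma$. Shortest paths through the bundles of either cycle form an induced cycle of the original graph. Thus $a$ and $a'$ each have all nodes of $X$ in their component within distance $k$, and the two torso cycles have equal length.

Traverse the cycles in directions matched by $\varphi$. All nodes of $X$ have the same pair of bundle types, so the type of each bundle determines that of the next. The two sequences of types agree, and $\varphi$ extends over the remaining bundles. Lemma 1 matches the pieces with one terminal.

Hence $R'$ is admissible. ∎

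## C Proof of Theorem 2

For each part, we give a coloring $\pi$ of the two graphs that refines the features and has equal histograms, such that $\pi(v)$ determines the multiset of pairs $(\rho(v,w),\pi(w))$. Then every $\chi_t$ is a function of $\pi$, and Proposition 1 applies.

**Part 1: treewidth two and $s\le1$.** Take a triangle $c_0c_1c_2$ whose nodes have feature 0. For each $i\in\mathbb Z_3$, add two paths from $c_i$ to $c_{i+1}$, each with two inner nodes. On the *first* path, the inner nodes have features $1,2$, in this order. On the *second* path, they have features $3,4$ in $G$ and $4,3$ in $H$.

Both graphs have treewidth two. On two added paths with the same ends, the nodes with features 1 and 3 have a common neighbor in $G$, but not in $H$. So $G\not\cong H$.

Let $s=1$. Color each original node by its feature, and each new node by the features of its two neighbors. Each class is an orbit of the rotation of order three. It suffices to compare the distances between any two classes in $G^{(1)}$ and $H^{(1)}$.

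Deleting all first paths, or all second paths, leaves isomorphic subgraphs of $G^{(1)}$ and $H^{(1)}$, and does not change the remaining distances. So only the distances between first and second paths need to be checked.

For an inner node $v$ of an added path, let $h(v)$ be its distance to the nearest end, and let $F(v)$ be the set of nearest ends. For nodes on different paths,

$$\rho(v,w)=h(v)+h(w)+\rho(F(v),F(w)).$$

On each class, $h$ is constant, and $F$ runs through all three corners or all three pairs of corners, in both graphs alike. Hence the multisets of distances agree. For $s=0$, restrict to the original nodes and halve all distances.

**Part 2: treewidth three and any $s$.** Let $G$ consist of a hub joined to every node of a 14-cycle. Let $H$ consist of a hub joined to every node of two disjoint 7-cycles. Both are planar of treewidth three, and only $H$ has a cut vertex.

Orient the cycles. A *sector* consists of a cycle node and the new nodes on its spoke and on its outgoing cycle edge. Give the hub its own color, and color every other node by its position in its sector.

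Measure lengths in units of original edges. Every node is within $3/2$ of the hub, while a path that avoids the hub and advances by at least four sectors has length at least 3. For sectors on the same cycle at offsets $-3,\dots,3$, the distance therefore depends only on the offset and the two colors. For the other seven sectors, it is the sum of the two distances to the hub. This description is the same in both graphs. ∎

## D Proof of Theorem 3, Upper Bound

We show that, *after $O(\Delta\log(n/\Delta))$ rounds, the color of any node determines its graph within $\mathcal O(n,\Delta)$.* The radius covers the whole graph. So, in one round, each node learns the multiset of values of any known quantity at each distance. We use two standard facts about an outerplanar graph $G$.

- **(O1)** If $F$ is an induced cycle, each component of $G-F$ is attached to one node of $F$ or to two adjacent nodes. Any other attachment gives a $K_{2,3}$ or $K_4$ minor. In particular, shortest paths between nodes of $F$ stay in $F$.
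- **(O2)** If $G$ has at least two nodes, it has a tree decomposition whose bags are edges or induced cycles, with adjacent bags meeting in a node or an edge.

### D.1 Finding a Center

**Lemma 3.** *Every outerplanar graph has a center $C$, which is a node, an edge or an induced cycle, such that after $O(1)$ rounds each node knows whether it lies in $C$.*

*Proof.* Let $S$ be the set of minimizers of $\Psi(v)=\sum_z2^{\rho(v,z)}$. Membership in $S$ is known after two rounds.

We first show that no clique $X$ of size at most two separates two nodes of $S$. Suppose otherwise, and partition the remaining nodes into sets $A,B$, with no edges between them and each meeting $S$. Put $m(z)=\rho(z,X)$ and $W_A=\sum_{z\in A}2^{m(z)}$, and define $W_B$ likewise. We may assume $W_A\ge W_B$. Take $w\in S\cap B$, and let $h=m(w)\ge1$.

Suppose that $w$ has a unique nearest node $a$ in $X$. For $z\notin B$, we have $\rho(w,z)=h+\rho(a,z)$. For $z\in B$, we have $\rho(w,z)\ge\rho(a,z)-h$ and $\rho(a,z)\le m(z)+1$. Therefore

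$$\Psi(w)-\Psi(a)\ge(2^h-1)\Big(\sum_{z\notin B}2^{\rho(a,z)}-2^{-h}\sum_{z\in B}2^{\rho(a,z)}\Big)>(2^h-1)(W_A-W_B)\ge0,$$

which is a contradiction.

Otherwise, $X=\{a,b\}$ with both nodes at distance $h$ from $w$. Put

$$D(z)=2^{\rho(w,z)}-\tfrac12\big(2^{\rho(a,z)}+2^{\rho(b,z)}\big),\qquad\kappa=2^h-\tfrac32.$$

The subtracted term is $2^{m(z)}$ or $\frac32 2^{m(z)}$. For $z\notin B$, this gives $D(z)\ge\kappa2^{m(z)}$. For $z\in B$, we have $D(z)\ge-\kappa2^{m(z)}$. This is immediate if $h\ge2$, and for $h=1$ it follows from $\rho(w,z)\ge\max\{\rho(a,z),\rho(b,z)\}-1$. Summing over all $z$, including $z\in X$, gives $\Psi(w)>\frac12(\Psi(a)+\Psi(b))$, again a contradiction.

By (O2), any two nodes of $S$ share a bag. By the Helly property of subtrees, $S$ is a clique or lies on an induced cycle $F$ of length at least four. Define $C$ by the first rule that applies.

1. If $S$ is a clique, let $C=S$.
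2. Let $\delta$ be the largest distance within $S$. Suppose that it is attained by just one pair $s,s'$, and that exactly $\delta+1$ nodes $v$ satisfy $\rho(v,s)+\rho(v,s')=\delta$. These nodes form a path. Let $C$ be its middle node or middle edge.
3. Otherwise, let $C=F$.

The applicable rule, and the set $C$ under rules 1 and 2, are known after $O(1)$ rounds. It remains to recognize $F$ under rule 3. The set $S$ lies on no arc shorter than $|F|/2$, since rule 2 would then apply. So every node of $F$ lies on a shortest path between two nodes of $S$.

Let $U$ be the set of nodes $v$ with no neighbor that is closer than $v$ to every node of $S$. Then $F\subseteq U$. Membership in $U$ is known, since such a neighbor is one at which $\sum_{s\in S}\rho(\cdot,s)$ is smaller by $|S|$.

Consider $v\in U\setminus F$. By (O1), it has two nearest nodes $p,q$ in $F$, which are adjacent, and no neighbor of $v$ is closer to both. Thus every node other than $v$ on a shortest path from $v$ to $p$ is strictly closer to $p$ than to $q$, and vice versa. If two nodes of $U\setminus F$ were adjacent, they would form a $K_4$ minor together with their paths to $p$ and their paths to $q$.

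Hence the set $U'$ of non-isolated nodes of $G[U]$ consists of $F$ and some further nodes, each adjacent within $U'$ exactly to the ends of an edge of $F$. Let $v\in U'$ have exactly two neighbors $p,q$ in $U'$, with closed neighborhoods $N[p],N[q]$ in $U'$. By (O1), the nodes of $U'$ within distance two of $v$ form $N[p]\cup N[q]$. So $v$ knows $|N[p]\cap N[q]|$. This number is at least three if $v\notin F$, and at most two if $v\in F$. This identifies $F$. ∎

### D.2 Cells and Links

The *depth* of $v$ is $\rho(v,C)$. A neighbor of $v$ is a *parent*, a *level neighbor* or a *child* if its depth is smaller, equal or larger, respectively. Let $L[v]$ consist of $v$ and its level neighbors. Ancestors and descendants are defined from parents and children, and include the node itself.

We renumber the rounds so that $\chi_0$ determines the depth and the numbers of parents and children. Two nodes are related as ancestor and descendant exactly when their distance is their difference in depth. So a node can aggregate over its ancestors or descendants at each depth in one round.

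A *cell* is a component $K$ of the subgraph induced by the nodes of depth at least $i$, for some $i\ge1$. Its *top*, $\operatorname{top}(K)$, consists of its nodes of depth $i$. Its *anchors* are its neighbors outside $K$, which have depth $i-1$. Its *subcells* are the components of $K-\operatorname{top}(K)$.

Two nodes of $\operatorname{top}(K)$ form a *link* if they are adjacent or are both anchors of one subcell. A link is *split* if its ends have no common parent.

**Lemma 4.**

1. *A cell has one or two anchors. Two anchors of depth 0 are adjacent. A pair of nodes of positive depth is the anchor set of at most one cell.*
2. *The links form a path on $\operatorname{top}(K)$, and $|\operatorname{top}(K)|\le2\Delta$.*
3. *If $K$ has two anchors, their children in $K$ form a prefix and a suffix of this path. Either exactly one top node has two parents and no link is split, or exactly one link is split and no top node has two parents.*

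*Proof.* For $i\geq 1$, the set $D_i$ of nodes of depth less than $i$ is connected. For $i=1$, part 1 follows from (O1). For $i\ge2$, three anchors would form a $K_{2,3}$ minor with $K$ and $D_{i-1}$. Two anchors shared by two cells would form one with these cells and $D_{i-1}$.

The graph of links is connected because $K$ is. Contracting $D_i$ to a node, and each subcell into an anchor, shows that this graph with a universal node added is a minor of $G$. So it has no cycle and no node of degree three or more. Each top node is a child of an anchor, which gives the size bound.

Two anchors $a,b$ are joined by a path outside $K$. A child of $b$ strictly between two children of $a$ would give a $K_{2,3}$ minor, and likewise with $a,b$ exchanged. Two common children would give a $K_4$ minor. Part 3 follows. ∎

The ancestors of a node at any given smaller depth are anchors of one cell. In particular, *a node has at most two ancestors at each depth.*

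Linked nodes can be far apart. The next lemma shows that they can still communicate in constantly many rounds.

**Lemma 5.** *The color $\chi_{t+O(1)}(u)$ determines the multiset, over all links $uv$, of the following records: $\chi_t(v)$, whether $uv$ is an edge, and whether it is split.*

*Proof.* A *seed* is an edge between nodes of equal positive depth, or a node with two non-adjacent parents. A seed *owns* a sequence of links $e_0,e_1,\dots$. The link $e_0$ is the edge itself or the pair of parents. If $e_j$ is split, its ends have one parent each. If these parents are non-adjacent, they form $e_{j+1}$. In all other cases the sequence ends.

Every link has exactly one owner, by induction from the largest depth. An edge is owned only by itself. Any other link is the anchor set of a unique cell. By Lemma 4, it is owned either by the top node of that cell with two parents, or by the owner of that cell's split link.

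We show that a seed can compute all its records in $O(1)$ rounds. The tests below are evaluated at all depths simultaneously. Each is correct provided that the sequence reaches that depth, so the seed reads the results in order until the sequence ends.

*A node seed $z$.* Here $e_j$ is the set of ancestors of $z$ at distance $j+1$. It is split exactly when both ends have one parent and $z$ has two ancestors at distance $j+2$.

To test adjacency, let $u,v$ be two ancestors at distance $h$. At depth 0 they are adjacent. At positive depth, the nodes of their depth within distance $h+1$ of $z$ form $L[u]\cup L[v]$. Since $u,v$ are consecutive on a path of links, these two sets intersect exactly when $u,v$ are adjacent. Comparing the size of the union with $|L[u]|+|L[v]|$ decides this. The case $h=1$ tells $z$ whether it is a seed.

*An edge seed $xy$.* Suppose that $j=0$ or that $e_{j-1}$ is split. Then $x$ and $y$ have unique, distinct ancestors $u$ and $v$ at distance $j$. Every node $w$ of their depth satisfies

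$$\rho(x,w)=\min\{j+\rho(u,w),\ j+1+\rho(v,w)\}.\tag{2}$$

This is trivial for $j=0$. For $j\ge1$, it holds because $x$ lies in a cell with anchors $u,v$. The nodes of this depth within distance $j+1$ of $x$ thus form $L[u]\cup\{v\}$, whose size tells whether $u,v$ are adjacent.

It remains to test whether $e_j=uv$ is split. We may assume that both ends have one parent. Let $a$ be the parent of $u$. Let $W_x$ be the set of nodes at the depth of $u$ that are within distance $j+2$ of $x$ and are not children of $a$. All children of $a$ are within this distance, so $x$ knows $|W_x|$. Define $W_y$ symmetrically. We claim that

$$uv\text{ is split}\iff |W_x|=|L[v]\setminus\{u\}|\ \text{ and }\ |W_y|=|L[u]\setminus\{v\}|.$$

By (2), a node $w\in W_x$ lies in $L[v]$ or satisfies $\rho(u,w)\le2$. In the latter case it shares no parent with $u$, so it is linked to $u$ or joined to $u$ by two level edges. Hence $W_x$ lies on the path of links through $uv$. Its part on $v$'s side of $uv$ consists of the nodes of $L[v]\setminus\{u\}$ that are not children of $a$.

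If $uv$ is split, the nodes of the path that are not children of $a$ are exactly those on $v$'s side. Then $W_x=L[v]\setminus\{u\}$, and symmetrically for $W_y$. If $uv$ is not split, both ends are children of $a$. By Lemma 4, all nodes of the path that are not children of $a$ lie on one side, say that of $v$. Then $W_x\subseteq L[v]\setminus\{u,v\}$. This proves the claim.

After one more round, each end of an edge seed also has the data of the other end. Finally, $u$ collects the records for its own depth from its descendants. Each link at $u$ is reported exactly once, by its node seed or by the end of its edge seed that descends from $u$, and no other link is reported. A node seed supplies the colors of both ends, from which $u$ removes its own. ∎

The *$t$-frame* of a cell consists of its top and its anchors, colored by $\chi_t$, together with the links on the top and the edges among these nodes that have an end in the top.

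**Lemma 6.** *There is a constant $c$ such that, for all $t\geq 0$ and $m\ge1$:*

1. *For $v\in\operatorname{top}(K)$, the color $\chi_{t+cm}(v)$ determines whether $|\operatorname{top}(K)|\le m$ and, if so, the $t$-frame of $K$ with $v$ marked.*
2. *The color $\chi_{t+cm}(a)$ determines the multiset of $t$-frames, with $a$ marked, of the cells that have anchor $a$ and at most $m$ top nodes.*

*Proof.* Apply Lemma 5 repeatedly, cancelling at each step the walk that returns along the link just used. After $O(m)$ rounds, $v$ knows the path of links for $m$ steps in both directions, with its records and its colors $\chi_{t+1}$. This decides whether the top has at most $m$ nodes.

Suppose that it does. If there is no split link and no node with two parents, there is one anchor. Otherwise, that link or node divides the path between the two anchors. The color $\chi_t$ of an anchor is read from a child with one parent, or else by elimination from the common child. This proves part 1.

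After another round, $a$ knows the marked frames of its children, for tops of size at most $m$. For such a frame $F$ with an anchor $\alpha$, let $N(F,\alpha)$ be the number of cells whose frame, with $a$ marked, is isomorphic to $(F,\alpha)$.

If $\alpha$ has a child $\omega$ with one parent, then the number of children of $a$ with marked frame $(F,\omega)$ is a known positive multiple of $N(F,\alpha)$.

Otherwise, the only child $\omega$ of $\alpha$ has a second parent $\beta$. The same count then equals $N(F,\alpha)$ if $(F,\alpha)\cong(F,\beta)$, and $N(F,\alpha)+N(F,\beta)$ if not. Consider the latter case. If $\beta$ has a child with one parent, then $N(F,\beta)$ is already known. If not, the top is $\{\omega\}$ and the anchors differ in color, so $\chi_t(a)$ identifies a term that is zero. ∎

### D.3 Doubling the Size of Known Cells

**Lemma 7.** *Let $z_1,\dots,z_r$ be a path in which each node is a child of the previous one. If $\chi_{t+5}(z_1)=\chi_{t+5}(z_1')$, then there is such a path $z_1',\dots,z_r'$ with $\chi_t(z_j')=\chi_t(z_j)$ for all $j$.*

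*Proof.* The *chain* of a node $v$ is obtained by moving to the parent for as long as the parent is unique. Its nodes are the only ancestors of $v$ at their depths. So $\chi_{t+1}(v)$ determines the sequence of colors $\chi_t$ on the chain.

First suppose that $\chi_{t+2}(z)=\chi_{t+2}(z')$. We claim that every ascending path from $z$ has a copy ascending from $z'$, with the same colors $\chi_t$. We copy it chain by chain, starting corresponding chains at nodes with equal $\chi_{t+1}$. When a chain ends at a node with two parents, so does its copy. These parents are all the ancestors of $z$, respectively $z'$, at that depth. They therefore have the same multiset of colors $\chi_{t+1}$, and we can start the next chain.

If none of $z_2,\dots,z_r$ has two parents, choose a descendant of $z_1'$ with color $\chi_{t+1}(z_r)$. Its chain supplies the path.

Otherwise, let $j\ge2$ be least such that $z_j$ has two parents. Starting from $z_1'$, choose successive descendants $z_{j-1}',z_j',z_r'$ that agree with $z_{j-1},z_j,z_r$ in rounds $t+4,t+3,t+2$, respectively. The chain of $z_{j-1}'$ passes through $z_1'$ and copies the upper part of the path. By the claim, $z_r,\dots,z_j$ has a copy ascending from $z_r'$. This copy ends at a node with two parents in the same top as $z_j'$. By Lemma 4, that node is $z_j'$. ∎

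The *closure* of a cell $K$ consists of $K$, its anchors, and all edges with an end in $K$. Say that round $t$ *resolves* size $s$ if the following holds for all cells $K,K'$ in graphs of $\mathcal O(n,\Delta)$ with $|K|\le s$: every isomorphism between their $t$-frames extends to a feature-preserving isomorphism between their closures. Round 0 resolves size 0 vacuously.

**Lemma 8.** *If round $t$ resolves size $s$, then round $t+2cm+5$ resolves size $2s+1$, where $m=\min\{2s+1,2\Delta\}$.*

*Proof.* Call a cell *small* if it has at most $s$ nodes, and *large* otherwise. Cells with isomorphic $t$-frames are both small or both large. Put $t_1=t+cm$ and $t_2=t_1+cm$.

*Matching subcells.* Let $\psi$ be an isomorphism between the $t_1$-frames of cells $J,J'$, where $|J|\le2s+1$. We claim that their subcells can be matched bijectively by isomorphisms of $t$-frames that agree with $\psi$ on anchors.

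Every subcell of $J$ has at most $m$ top nodes. For $v\in\operatorname{top}(J)$, Lemma 6(2) gives equal multisets of marked frames at $v$ and $\psi(v)$. These account for all children of $v$, and hence for all children of $\psi(v)$. Subcells with one anchor are matched directly.

For the others, follow the path of links $v_1,v_2,\dots$ from one end. Each link carries at most one subcell. The multiset at $v_1$ gives the frame on $v_1v_2$, if there is one. Removing it from the multiset at $v_2$ gives the frame on $v_2v_3$, and so on. This proves the claim. In particular, $\psi$ extends over all small subcells.

*Following the large cells.* Let $\psi_1$ be an isomorphism between the $(t_2+5)$-frames of $K,K'$, where $s<|K|\le2s+1$. No two disjoint large cells fit in $K$. So its large cells form a sequence $K=K_1\supset\dots\supset K_r$, each a subcell of the previous one.

Choose a descending path with $z_j\in\operatorname{top}(K_j)$. Lemma 7 gives a descending path $z_1',\dots,z_r'$ from $z_1'=\psi_1(z_1)$ with the same colors $\chi_{t_2}$. Let $K_j'$ be the cell with $z_j'$ in its top. By Lemma 6(1), the $t_1$-frames of $K_j$ and $K_j'$ are isomorphic, with $z_j\mapsto z_j'$. Hence every $K_j'$ is large. By the matching of subcells, $K_{j+1}'$ is the only large subcell of $K_j'$, and $K_r'$ has none.

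For $j\ge2$, we can choose this frame isomorphism $\psi_j$ so that also $z_{j-1}\mapsto z_{j-1}'$. This is automatic if $z_j$ has one parent. If it has two, apply Lemma 6(2) at $z_{j-1}$. This gives an isomorphism from the $t_1$-frame of $K_j$ to that of a cell anchored at $z_{j-1}'$, with $z_{j-1}\mapsto z_{j-1}'$. That cell is large, so it is $K_j'$. The isomorphism maps $z_j$ to $z_j'$, since these are the only top nodes with two parents.

Each $\psi_j$ extends over the small subcells of $K_j$. Both $\psi_j$ and $\psi_{j+1}$ map the anchors of $K_{j+1}$ onto those of $K_{j+1}'$, and both map the anchor $z_j$ to $z_j'$. There are at most two anchors, so the maps agree on them. Together, all these maps form the required isomorphism of closures. ∎

### D.4 Reconstructing the Graph

Iterating Lemma 8 shows that size $n$ is resolved by a round

$$t=\sum_{j=1}^{\lceil\log_2(n+1)\rceil}O(\min\{2^j,\Delta\})=O(\Delta\log(n/\Delta)).$$

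Label each $a\in C$ by its feature and the multiset of $t$-frames of the cells whose only anchor is $a$. Label each ordered edge $(a,b)$ of $C$ by the multiset of $t$-frames, with $a$ marked, of the cells with anchors $a,b$. The labeled center determines $G$ up to isomorphism.

By Lemma 6(2), the node labels are known in round $t'=t+2c\Delta$. Apply the lemma again to the $t'$-frames. Each $a\in C$ then learns the multiset of pairs consisting of the label of $(a,b)$ and the label of $b$, over its neighbors $b$ in $C$. If $C$ is an edge, there is only one such neighbor. If $C$ is a cycle, each edge carries at most one cell, since there is no $K_{2,3}$ minor. The frame of that cell displays $\chi_{t'}(b)$, and the remaining neighbors have empty edge labels.

This determines the labeled center when it is a node or an edge. Suppose that it is a cycle. Let $w^+,w^-$ be the label sequences on the two walks of length $r$ from $a$ around $C$. Their unordered pair is known for $r=1$.

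If the pair is known for some $r\le|C|/2$, one more round gives it for $2r$. Indeed, $a$ receives the pairs of the two nodes of $C$ at distance $r$, where one node is counted twice if $r=|C|/2$. The pair from direction $\pm$ consists of the reversal of $w^\pm$ and its continuation. Suppose that the received pairs can be assigned to the directions in both ways. Then either $w^+=w^-$, or both received pairs consist of the reversals of $w^+$ and $w^-$. In either case, both assignments give the same result.

The size $|C|$ is known, so after $O(\log n)$ further rounds each node of $C$ knows the labeled cycle. One last round passes it to every node. Since $\log n=O(\Delta\log(n/\Delta))$ for $n\ge4\Delta$, the bound follows. ∎

## E Proof of Theorem 3, Lower Bound

We construct *two non-isomorphic graphs in $\mathcal O(n,\Delta)$ whose histograms agree for $\Omega(\Delta\log(n/\Delta))$ rounds.* It suffices to treat unbounded radius and apply Proposition 1.

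**Construction.** A *gadget* consists of a path $p_1,\dots,p_{2w}$ and a root. For $\Delta\ge5$, take $w=\lfloor(\Delta-1)/2\rfloor$ and join the root to every path node. For $\Delta\in\{3,4\}$, take $w=2$ and join the root only to $p_1$ and $p_4$. The *ports* are $p_1,p_w,p_{w+1},p_{2w}$.

Let $A_0,B_0$ be single nodes with different features. To form $A_{j+1}$, take a gadget and join its ports, in order, to the roots of copies of $A_j,A_j,B_j,B_j$. To form $B_{j+1}$, use $A_j,B_j,A_j,B_j$. This gadget has *level* $j+1$, and its root is the new root. The *letter* of a port is that of the attached copy. Note that ports exchanged by the reflection of the path always have opposite letters.

Let $J=\lfloor\log_4(n/\Delta)\rfloor\ge1$. Give all gadget nodes a third feature, except that the roots of $A_J,B_J$ receive a fourth. Both graphs are outerplanar and have maximum degree at most $\Delta$. Their size is at most $4^J(1+(2w+1)/3)\le4^J\Delta\le n$. They are non-isomorphic by induction, since neither $AABB$ nor its reversal is $ABAB$.

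**One gadget.** Put $q=\lfloor w/2\rfloor\ge\Delta/8$. For $0\le i\le q$, let $\gamma_i(p)$ record the position of the path node $p$ up to reflection. Let it also record the letter of each port that lies in the same half of the path and within $i$ steps of $p$ along it.

For $i<q$, no node records two letters. The histogram of $\gamma_i$ is therefore the same for both letter sequences. Moreover, $\gamma_{i+1}(p)$ determines the multiset of pairs $(\rho(p,p'),\gamma_i(p'))$ over the path. For $\Delta\ge5$, this holds because it determines $\gamma_i$ at $p$ and its path neighbors, and all other path nodes are at distance two. For $\Delta\le4$, we have $q=1$, and $\gamma_1(p)$ determines all four letters relative to $p$.

**All gadgets.** Ignoring the letters, $A_J$ and $B_J$ are the same graph. Let $\omega(v)$ be the orbit of $v$ under the group generated by the gadget reflections, each of which carries the attached copies along. For $0\le j<J$ and $0\le i\le q$, let $\pi_{j,i}(v)$ record:

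- the orbit $\omega(v)$;
- the value $\gamma_i(v)$, if $v$ is on the path of a gadget of level $j+1$;
- if $v$ lies in a copy of $A_j$ or $B_j$, the letter of that copy, the identity of $v$ within it, and the value of $\gamma_i$ at its port.

Let $i<q$. In a copy of $A_{j+1}$ or $B_{j+1}$, consider the multiset of pairs consisting of the distance to the copy's root and the value of $\pi_{j,i}$. It depends only on the orbit of that root, and not on the letter of the copy. Thus $\pi_{j,i}$ has equal histograms on $A_J$ and $B_J$.

Furthermore, $\pi_{j,i+1}(v)$ determines the multiset of pairs $(\rho(v,x),\pi_{j,i}(x))$ over all nodes $x$. Every path into a copy passes through its root. So the nodes outside the level-$(j+1)$ copy containing $v$ contribute a multiset determined by $\omega(v)$. If $v$ is in no such copy, or is the root of one, then $\omega(v)$ determines the entire multiset. Otherwise, the remaining contribution is determined by the recorded value of $\gamma_{i+1}$, together with the letter and identity of $v$ when it lies in a level-$j$ copy.

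Finally, $\pi_{0,0}$ refines the features, and $\pi_{j+1,0}$ refines $\pi_{j,q}$ whenever $j+1<J$. By induction, $\chi_{jq+i}$ is a function of $\pi_{j,i}$. The histograms of $\chi_T$ therefore agree for all $T<Jq$, and $Jq=\Omega(\Delta\log(n/\Delta))$. ∎
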